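# Fixed filtering rules against distributed denial of service attacks with unknown routing: nearly tight bounds for symmetric networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A robust placement of virtual network functions has enough filtering capacity to stop a Distributed Denial of Service (DDoS) attack under every routing. The known guarantee requires the whole routing to be revealed, so that a transportation problem can tell each filter which traffic to handle. We ask how much capacity is needed to dispense with this step. A *fixed rule* splits the traffic of each route among its filters in proportions chosen in advance. A filter then needs to know the route of the packet it receives, and nothing about the other traffic. Consider a network with $N$ nodes, symmetric bandwidths, a single target, and filters on nodes with at most $\Delta$ neighbours. We prove that every robust placement can be operated by a fixed rule once its capacities are multiplied by $\Delta\cdot\exp(O(\sqrt{\log N\log\log N}))$. The rule is computable in polynomial time. A factor $\exp(\Omega(\sqrt{\log N}))$ can be necessary when $\Delta=3$. A polynomial factor can be necessary with one-way links, large degrees or several targets.

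**Keywords:** Distributed denial of service, Network function virtualization, Robust optimization, Decision rules, Oblivious algorithms, Length-constrained expanders.

## 1 Introduction

An internet service provider can counter a DDoS attack by starting filters, implemented as virtual network functions (VNFs), on the nodes of its network. Each filter has a limited capacity. In a sliced 5G network the customer routes the traffic, so the provider must place its filters without knowing how much malicious flow each route will carry.

Gicquel et al. (2022) model this as a robust optimization problem. For every routing, the nodes visited by the attack must hold a total capacity at least equal to its volume. Their Proposition 1 shows that the capacity can then be allocated so that no malicious flow reaches the target. That allocation, however, is computed from the complete routing, which is the information the provider lacks. The authors note that other allocations may fail, and suggest studying disaggregated filtering constraints.

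We study the disaggregated model in which the allocation is fixed before the routing is known. Each node is responsible for a predetermined share of each route through it. The filters exchange no messages, and nothing is recomputed when the traffic moves. We assume that a filter can identify the full route of a packet it receives, for instance from a source-routing header. Section 3.3 shows that some route information is indispensable. We call *overhead* the factor by which the capacities must be multiplied for such a rule to work.

We make three contributions.

1. For symmetric networks with a single target and filters on nodes with at most $\Delta$ neighbours, every robust placement has a fixed rule of overhead $\Delta\cdot\exp(O(\sqrt{\log N\log\log N}))$. Bandwidths, volumes and the number of sources are arbitrary, and no filter is moved (Theorem 1).
2. For these networks with $\Delta=3$, the worst-case overhead is $\exp((\log N)^{1/2+o(1)})$. It becomes $\Omega(N^{1/4})$ if symmetry, bounded degree or the single target is given up (Theorem 2).
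3. Under the hypotheses of item 1, a polynomial-time algorithm takes any placement and returns either such a rule or a routing that defeats the placement. This also yields a fractional placement that costs no more than the robust optimum and has a rule with the same overhead (Corollary 1).

The bounds are asymptotic, and we make no claim about performance on small networks.

Section 2 discusses earlier work. Section 3 presents the model, the main theorem and the lower bounds. Section 4 constructs the rule, and Section 5 concludes.

## 2 Related works

### 2.1 Placement of filters

Armbruster et al. (2007) place filters against spoofed packets when the routing is known. Fayaz et al. (2015) let the defender steer the attack towards its VNFs. Haddad-Vanier et al. (2019) give mixed-integer and bilevel placement models. The closest work is Gicquel et al. (2022), whose model we keep. To our knowledge, the capacity lost by fixing the allocation in that model has not been bounded before.

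### 2.2 Decision rules and oblivious routing

A fixed rule is a linear decision rule in the sense of Ben-Tal et al. (2004). General guarantees for such rules, such as those of Bertsimas and Goyal (2012), grow polynomially with the dimension of the uncertainty. Here that dimension is the number of routes.

Our question is modelled on oblivious routing, which loses a polylogarithmic factor in undirected graphs (Räcke, 2002) and a polynomial factor in directed graphs (Azar et al., 2003). In that problem the algorithm chooses the paths. In ours the adversary chooses them, and the algorithm chooses where on each path the traffic is processed.

### 2.3 Flow games and length-constrained expanders

The robust filtering constraints are the coalition constraints of a flow game (Kalai and Zemel, 1982) whose players are nodes. Testing such constraints is hard in general (Fang et al., 2002). Finding a violated one is related to capacitated network design, which is label-cover hard in undirected graphs when the flow requirement must be met exactly (Chakrabarty et al., 2013). For uniform capacities, bicriteria algorithms gather the flow into bundles (Krishnaswamy et al., 2014). We use bundles of several sizes.

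Our tools come from length-constrained expanders. Lemma 2 is a variant of the nested hierarchy of Haeupler et al. (2026), and its exponential weights and logarithmic potential follow Haeupler et al. (2022). Lemma 3 is a variant of the low-step flow emulators of Haeupler et al. (2024), with a small list of edges attached to each node, in the spirit of the labels of Haeupler et al. (2026). We prove both lemmas in the form we need. The main new step is the rank construction of Section 4.3, which turns a sequence of emulators into a filtering rule.

## 3 Problem description and mathematical modeling

### 3.1 Problem definition

The network is a simple digraph $\mathcal G=(\mathcal N,\mathcal L)$ with $N\ge3$ nodes and bandwidths $b_l>0$. It is *symmetric* if every link has a reverse link of the same bandwidth. Attack $a$ has a source $s^a\ne t$ and a volume $F^a>0$, and all attacks have the same target $t$. Attacks with a common source are merged.

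A *route* is a simple path from a source to $t$. A *routing* assigns an amount $f_p\ge0$ to each route $p$. The uncertainty set is
$$\mathcal U=\Big\{f\ge0:\ \sum_{p\text{ from }s^a}f_p\le F^a\ \ \forall a,\qquad \sum_{p\ni l}f_p\le b_l\ \ \forall l\Big\}.$$
As in Gicquel et al. (2022), traffic is divisible and the bandwidth limits apply to the flow before filtering.

A placement installs $x_n^\tau$ VNFs of type $\tau$, each of capacity $\phi^\tau$, at node $n\neq t$. The capacity of node $n$ is $c_n=\sum_\tau\phi^\tau x_n^\tau$, with $c_t=0$. Let $\mathcal N(f)$ be the set of nodes on routes with $f_p>0$. We call $c$ *sufficient* if
$$\sum_{n\in\mathcal N(f)}c_n\ \ge\ \sum_pf_p\qquad\forall f\in\mathcal U.\tag{1}$$
Problem RVNFD of Gicquel et al. (2022) minimizes a linear cost over nonnegative integer placements, subject to (1) and to linear limits on the computing resources of each node. We take the cost coefficients to be nonnegative integers.

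We also use undirected multigraphs without loops. A *flow* $g$ assigns a real number to each edge, relative to a fixed orientation. Its *divergence* is the vector of net outflows. An $s$–$t$ flow of value $\operatorname{val}g\ge0$ decomposes into cycles and simple $s$–$t$ paths that follow the direction of $g$, the paths having total weight $\operatorname{val}g$. For a function $w$ on edges, $w(W)$ is its sum over an edge set or a walk $W$, with multiplicities. The *load* of a weighted family of walks on an edge is the total weight of its traversals.

### 3.2 Disaggregated formulation

A *fixed rule* consists of shares $y_{n,p}\ge0$, one for each route $p$ and each node $n\in p$, such that
$$\sum_{n\in p}y_{n,p}=1\qquad\forall p.\tag{2}$$
Node $n$ filters the amount $y_{n,p}f_p$ of route $p$. In practice the nodes of $p$ would divide the range of a packet hash into intervals of lengths $y_{n,p}$. The rule has *overhead* at most $\alpha$ for $c$ if
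$$\sum_{p\ni n}y_{n,p}f_p\le\alpha c_n\qquad\forall n\in\mathcal N,\ \forall f\in\mathcal U.\tag{3}$$

Summing (3) over $\mathcal N(f)$ shows that $\alpha c$ is then sufficient. Conversely, every sufficient $c$ has a rule of overhead at most $N$. Indeed, assign each route to one of its nodes of largest capacity, and apply (1) to the routes assigned to $n$. Our main result is a much stronger converse.

**Theorem 1.** *Let $\mathcal G$ be symmetric with a single target, and suppose that every node with $c_n>0$ has at most $\Delta$ neighbours. If $c$ is sufficient, then it has a fixed rule of overhead at most*
$$\alpha=\Delta\cdot\exp\!\big(O(\sqrt{\log N\log\log N})\big).$$
*Moreover, given such a network and any such $c$ with rational data, sufficient or not, a polynomial-time algorithm returns either a routing violating (1) or a description of a rule of overhead at most $\alpha$. From this description, the shares of any route are computed in polynomial time.*

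Section 4 contains the proof. If opposite bandwidths differ by a factor of at most $\kappa$, a sufficient $c$ has a rule of overhead $\kappa\alpha$. To see this, lower both bandwidths to their minimum and note that $f/\kappa$ remains feasible for every $f\in\mathcal U$.

### 3.3 Small illustrative example

Take three nodes $s,n,t$, with an attack of volume $F+1$ entering at $s$. The link $st$ has bandwidth 1, and the links $sn$ and $nt$ have bandwidth $F$. The capacities $c_s=1$ and $c_n=F$ are sufficient.

Suppose that the filter at $s$ treats all packets alike. To leave nothing on $st$, it must remove all its traffic, which takes capacity $F+1$. The overhead of route-blind filtering is therefore unbounded even on three nodes. In contrast, the fixed rule that assigns the direct route to $s$ and the other route to $n$ has overhead 1.

### 3.4 Lower bounds

**Lemma 1.** *For each integer $d\ge2$ there is a $d$-regular bipartite multigraph $J$, with $8d^3$ nodes on each side, such that every node set $S$ satisfies $\min\{d,e_J(S)\}\le3|S|$. Here $e_J(S)$ is the number of edges with both ends in $S$.*

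*Proof.* Take the union of $d$ independent uniformly random perfect matchings. Only sets of size $j\le d$ matter. At most $jd$ edges leave the left nodes of such a set. Any $3j$ specified ones all end in the set with probability at most $(j/8d^3)^{3j}$. Since $\binom{jd}{3j}\le d^{3j}$, the probability that some such set spans at least $3j$ edges is at most
$$\sum_{j\ge1}(16d^3)^j(8d)^{-3j}=\sum_{j\ge1}32^{-j}<1.\qquad\square$$

**Theorem 2.**

*(i) For arbitrarily large $N$, there are symmetric single-target instances of maximum degree 3 with a sufficient $c$ for which every fixed rule has overhead $\exp(\Omega(\sqrt{\log N}))$.*

*(ii) For each $d\ge2$, there are instances with $O(d^4)$ nodes and a sufficient $c$ for which every fixed rule has overhead at least $d/6$. They exist in each of the following classes:*

- *(a) symmetric networks of maximum degree $d+1$ with one target;*
- *(b) digraphs with one target in which each node has at most three neighbours;*
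- *(c) symmetric trees of maximum degree 3 in which each attack has its own target.*

*Proof.* We begin with (ii). Put capacity 3 on each node of $J$ and 0 elsewhere.

For (a), replace each edge of $J$ by a path of two links of bandwidth 1. Join a source of volume $d$ to the left nodes by a binary tree that has them as leaves. Join the right nodes to $t$ in the same way. Tree links have bandwidth $d$.

For (b), also replace the $d$ links at each node of $J$ by a binary tree of bandwidth $d$ rooted at that node, with one link of bandwidth 1 between leaves for each edge of $J$. Orient all links from the source towards $t$.

For (c), hang a binary tree with $d$ leaves from each node of $J$, with one leaf per incident edge. Each edge of $J$ becomes an attack of volume 1 from its left leaf to its right leaf. Join the left nodes by a binary tree, join the right nodes by another, and link the two roots. All bandwidths are $d$.

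In each case the total flow is at most $d$. Every route can be charged to an edge of $J$ whose two ends it visits, with at most one unit charged to each edge. Lemma 1 therefore gives (1).

Each edge of $J$ has a direct route on which its two ends are the only filters. There are $8d^4$ such routes and $16d^3$ filters. Some filter thus has total share at least $d/2$ on its $d$ direct routes. Sending one unit on each of them is feasible, so $3\alpha\ge d/2$.

We now prove (i). We define node-weighted networks $T_j$, each with an entry and an exit of degree one. The network $T_0$ is a path of two links of bandwidth 1, whose middle node has weight 1 and level 0. To obtain $T_j$:

- Replace each edge of $J$ by a copy of $T_{j-1}$.
- Replace each left node by a binary tree whose leaves are the entries of its $d$ copies. Do the same with the right nodes and the exits.
- Attach a new node, a *gate* of level $j$, to the root of each of these trees.
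- Join the left gates by a binary tree that has them as leaves, and attach the entry of $T_j$ to its root. Do the same with the right gates and the exit.

The new links have level $j$ and bandwidth $d^j$. Each new gate has weight $3^{j+1}d^{j-1}$, and all other new nodes have weight 0. All degrees are at most 3.

We claim that a feasible flow of value $F$ between the entry and the exit of $T_j$ touches nodes of total weight at least $3^jF$. This is clear for $j=0$. For $j\geq1$, let $S$ be the set of nodes of $J$ whose gates are touched, and decompose the flow into paths.

Each path has a segment from a left gate to a right gate with no other gate in between. This segment crosses an odd number of copies of $T_{j-1}$. If it crosses only one, that copy corresponds to an edge spanned by $S$. Such paths carry at most $\min\{d^j,d^{j-1}e_J(S)\}\le3|S|d^{j-1}$ units. The flows through the copies therefore sum to at least $3(F-3|S|d^{j-1})$. By induction, the touched weight is at least
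$$3^{j+1}d^{j-1}|S|+3^{j}\,(F-3|S|d^{j-1})=3^jF.$$

Take $T_r$ with $d=3^r$. Put a source of volume $d^r$ at the entry and the target at the exit, and let $c$ be the weights divided by $3^r$. The claim, applied to the net flow of a routing, shows that $c$ is sufficient.

Draw a random route $p$ by choosing a uniform edge of $J$, following the trees directly to and from its copy, and recursing inside that copy. Let $n$ be a filter of level $j$. Conditional on $n\in p$, a link of level $i<j$ is used with probability at most $d^{i-j}$. Hence $d^j$ times the conditional law of $p$ belongs to $\mathcal U$, and (3) gives $\mathbb E[y_{n,p}\mid n\in p]\le\alpha c_n/d^j$.

The route contains one filter of level 0 and two gates of each other level. Taking expectations in (2),
$$1\le\alpha3^{-r}\Big(1+\frac2d\sum_{j=1}^r3^{j+1}\Big)\le10\,\alpha\,3^{-r}.$$
Since $N=d^{O(r)}=3^{O(r^2)}$, statement (i) follows. $\square$

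These bounds also apply to optimal solutions of Problem RVNFD. Scale the data so that $c$ is integral, use VNFs of capacity 1, and let node $n$ host at most $c_n$ of them. Every feasible placement is then at most $c$.

## 4 Solution approach

It helps to view a filter as a toll paid by the attacker. A filter of capacity $\gamma$ crossed by $M^i$ units removes $\gamma/M^i$ per unit. We build graphs $K_0,K_1,\dots$, where $K_i$ describes how bundles of $M^i$ units can move and what they pay per unit. Sufficiency keeps the sources far from the target in every $K_i$.

A given route is then lifted through these graphs. Each of its edges drops out at some round, called its rank, and its share is proportional to its toll at that round. An edge drops out only because of a bottleneck. That bottleneck limits, under every routing, the traffic for which the edge has this rank.

### 4.1 Nested edge weights

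Let $K=(V,E)$ be an undirected multigraph with capacities $u\ge1$ and lengths $\ell\ge0$, where $|V|\le P$ and $u(E)\le P$. Put $\Lambda=1+\ln P$, and let $D$ be the least integer with $2^D>2P\Lambda$.

Given functions $B_0,\dots,B_D:E\to\mathbb R_{\ge0}$ and $B_{D+1}=0$, let $\operatorname{dist}_i$ be the distance for the lengths $\ell+B_{i+1}$. Define
$$A_i(v)=\sum_{e\ni v}u_eB_i(e),\qquad Z_i(v)=\sum_{z\in V}\exp(-\operatorname{dist}_i(v,z)),\qquad \pi_i^v(z)=\frac{\exp(-\operatorname{dist}_i(v,z))}{Z_i(v)},$$
with $\exp(-\infty)=0$. Note that $1\le Z_i(v)\le P$.

**Lemma 2.** *There are functions $B_0\ge B_1\ge\dots\ge B_D=0$, with $B_0\ge1$ and $\sum_iA_i(V)\le2\Lambda u(E)$, that have the following property. For each $i<D$ there are random simple paths $R_i^v$ $(v\in V)$, where $R_i^v$ starts at $v$ and its end has law $\pi_i^v$, such that*
$$\mathbb E\,\ell(R_i^v)\le\Lambda\quad\forall v,\qquad\qquad\sum_vA_i(v)\Pr[e\in R_i^v]\le18\Lambda u_e\quad\forall e.\tag{4}$$

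*Proof.* Start with $B_0=1$ and all other $B_i=0$. The potential
$$\Psi=\sum_{i=0}^D2^i\sum_vA_i(v)\big(1+\ln Z_i(v)\big)$$
is nonnegative, and initially it is at most $2\Lambda u(E)$.

The entropy of $\pi_i^v$ equals $\mathbb E\operatorname{dist}_i(v,z)+\ln Z_i(v)$, where $z\sim\pi_i^v$. Hence
$$\mathbb E\operatorname{dist}_i(v,z)\le\ln P.\tag{5}$$
Call a family $(R^v)$ *admissible* for $i$ if it has the required end laws and satisfies the first condition of (4). Admissible families form a polytope, which is nonempty by (5).

Suppose that for some $i<D$ no admissible family satisfies the second condition. By the minimax theorem there is $w\ge0$ with $u\cdot w=1$ such that every admissible family has
$$\sum_vA_i(v)\,\mathbb E\,w(R^v)>18\Lambda.\tag{6}$$
Add $w$ to each of $B_0,\dots,B_{i+1}$. This preserves their order. We show that $\Psi$ decreases.

Since $u\ge1$, we have $w(E)\le1$. Each finite distance $\operatorname{dist}_i(v,z)$ thus increases by some $\delta(v,z)\in[0,1]$. Draw $z$ from the old law $\pi_i^v$, and let $R^v$ be a shortest path from $v$ to $z$ for the new lengths. This family is admissible by (5). The old length of $R^v$ is at least the old distance, so $\delta(v,z)\ge w(R^v)$.

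The update multiplies $Z_i(v)$ by $\mathbb E\exp(-\delta)\le1-\frac12\mathbb E\delta$, and no $Z_j(v)$ increases. With the $A_j$ held fixed, (6) shows that $\Psi$ falls by more than $9\Lambda2^i$. Updating the $A_j$ then adds at most $\sum_{j\le i+1}2^j\cdot2\Lambda<8\Lambda2^i$.

Each step therefore lowers $\Psi$ by at least $\Lambda$, and the process ends after at most $2P$ steps. A step with $i=D-1$ would make $\Psi\ge2^D>2P\Lambda$, so none occurs and $B_D$ stays zero. Finally, $\sum_iA_i(V)\le\Psi\le2\Lambda u(E)$. $\square$

Each step solves a linear program with one commodity per node, and $w$ is a dual solution. We only use the lemma with $P$ large and lengths at most $P^2$. To work with rational numbers of polynomial size, replace each $\pi_i^v$ by a rational law within a factor $1.01$ of it, allow expected length $2\Lambda$, and round $w$ down to multiples of $P^{-4}$. The margin between 9 and 8 absorbs these errors, and only absolute constants change below.

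### 4.2 An emulator with short lists

Call $K=(V,E,u,\ell)$ *$P$-bounded* if $|V|\le P$, $u\ge1$, $u(E)\le P$, and all lengths lie in $[1/P,P]$.

**Lemma 3.** *There is an integer $\lambda=(\log P)^{O(1)}$ with the following property. From a $P$-bounded graph $K$, one can compute in polynomial time a multigraph $K'=(V',E',u',\ell')$ with $V\subseteq V'$, functions $w_{e'}:E\to\mathbb R_{\ge0}$ for $e'\in E'$, and lists $I(v)\subseteq E'$ for $v\in V$, such that:*

*(a) $|V'|\le\lambda|V|$, $u'(E')\le\lambda u(E)$ and $(\min\ell)/\lambda\le\ell'\le P$. Moreover, $|I(v)|\le\lambda$ and $u\cdot w_{e'}\le\lambda u'_{e'}$.*

*(b) Every walk $W$ of $K$ from $v$ to $v'$ with $\ell(W)\le P$ has an image $W'$, which is a simple path of $K'$ from $v$ to $v'$ with $\ell'(W')\le\ell(W)$. Each edge $e'$ of $W'$ belongs to $I(v)\cup I(v')$ and satisfies $w_{e'}(W)\ge1$.*

*(c) Let $g'$ be a flow of $K'$ with $|g'|\le\eta u'$ and zero divergence outside $V$. Then $K$ has a flow $g$ with the same divergence on $V$, with $|g|\le\lambda\eta u$ and $\ell\cdot|g|\le\lambda\,\ell'\cdot|g'|$.*

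*The maps in (b) and (c) are computable in polynomial time.*

*Proof.* We use the sparse cover theorem of Awerbuch and Peleg (1990). For an undirected graph with nonnegative lengths and at most $P$ nodes, and any $\rho>0$, it gives in polynomial time a family of node sets, called clusters, with three properties. Every ball of radius $\rho$ lies in a cluster. Every cluster has diameter $O(\rho\log P)$. Every node lies in at most $\omega=O(\log P)$ clusters.

Fix $\theta=\Theta(1/\log P)$, with $\theta<1$, such that radius $2\theta$ gives diameter at most 1. If $E$ is empty, take $K'=K$.

*Construction.* A *scale* is a power of two $h\in[\min\ell,2P]$, so there are $O(\log P)$ scales. For each scale, apply Lemma 2 with the lengths $\theta\ell/h$. For $0\le i<D$, let $\mathcal Q_i$ be a cover of radius $2\theta$ for $\operatorname{dist}_i$, and create a new node for each of its clusters. Let $\mathcal Q_{-1}$ consist of the singletons, identified with the nodes of $V$.

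For $0\le i<D$, $Q\in\mathcal Q_{i-1}$ and $Q'\in\mathcal Q_i$ with $A_i(Q\cap Q')>0$, create an edge $e'=QQ'$ with
$$u'_{e'}=A_i(Q\cap Q'),\qquad\ell'_{e'}=\frac h{4D}.$$
Set $w_{e'}(e)=B_i(e)/\theta$ if $e$ has an end in $Q\cap Q'$, and $w_{e'}(e)=0$ otherwise. Put $e'$ in $I(v)$ for each $v\in Q\cap Q'$.

*Proof of (a).* Each scale creates at most $D\omega|V|$ nodes and total capacity at most $\omega^2\sum_iA_i(V)\le2\omega^2\Lambda u(E)$. It adds at most $D\omega^2$ edges to each list. The length bounds are immediate, and $u\cdot w_{e'}\le u'_{e'}/\theta$.

*Proof of (b).* If $v=v'$, take the empty path. Otherwise, erase cycles so that $W$ is simple, and choose the scale with $h/2<\ell(W)\le h$. The scaled length of $W$ is at most $\theta$. Let $j\ge0$ be the least index with $B_{j+1}(W)\le\theta$. Then $j<D$, and $B_i(W)>\theta$ for $0\le i\le j$.

Put $Q_{-1}=\{v\}$. For $0\le i\le j$, choose $Q_i\in\mathcal Q_i$ containing the $\operatorname{dist}_i$-ball of radius $2\theta$ around $v$. The cluster $Q_j$ contains every node of $W$.

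For $0\le i\le j$, consider the shortest initial segment of $W$ whose $B_i$-weight exceeds $\theta$. Each edge of this segment starts at a node of $Q_{i-1}\cap Q_i$. For $i=0$, this holds because the segment is the first edge of $W$. For $i\ge1$, the node is reached from $v$ with scaled length at most $\theta$ and $B_i$-weight at most $\theta$. It is thus within $2\theta$ of $v$ for $\operatorname{dist}_{i-1}$, and also for $\operatorname{dist}_i\le\operatorname{dist}_{i-1}$.

It follows that the edge $e'=Q_{i-1}Q_i$ exists, lies in $I(v)$, and has $w_{e'}(W)\ge1$. These edges lead from $v$ to $Q_j$. Argue in the same way from $v'$, keeping $Q_j$ as the last cluster, which is possible because it contains all of $W$. The two parts have at most $2D$ edges in total, hence length at most $h/2$. Erasing cycles gives $W'$.

*Proof of (c).* For a cluster $Q\in\mathcal Q_i$ with $i\ge0$, fix $q\in Q$ and put $\sigma_Q=\pi_i^q$. For $v\in Q$ we have $\operatorname{dist}_i(v,q)\le1$, so $\sigma_Q\le\exp(2)\,\pi_i^v\le8\pi_i^v$.

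Multiply the probability of each outcome of $R_i^v$ that ends at $z$ by $\sigma_Q(z)/\pi_i^v(z)$. This gives a flow $g_{v,Q}$ with divergence $\mathbf 1_v-\sigma_Q$ and
$$|g_{v,Q}(e)|\le8\Pr[e\in R_i^v].$$
For $Q=\{v\}\in\mathcal Q_{-1}$, put $\sigma_Q=\mathbf 1_v$ and $g_{v,Q}=0$.

Orient each edge $e'$ from $Q\in\mathcal Q_{i-1}$ to $Q'\in\mathcal Q_i$, and define
$$g_{e'}=\sum_{v\in Q\cap Q'}\frac{A_i(v)}{u'_{e'}}\,(g_{v,Q'}-g_{v,Q}).$$
This flow has divergence $\sigma_Q-\sigma_{Q'}$. By (4), $\ell\cdot|g_{e'}|\le16\Lambda h/\theta=(64\Lambda D/\theta)\,\ell'_{e'}$.

Let $g=\sum_{e'}g'(e')\,g_{e'}$. The terms $\sigma_Q$ cancel at every new node, so $g$ has the required divergence. The cost bound follows by summation.

For $Q\in\mathcal Q_i$ and $v\in Q$, the coefficients with which $g_{v,Q}$ occurs in $g$ have total absolute value at most $\eta\omega(A_i(v)+A_{i+1}(v))\le2\eta\omega A_i(v)$. Each $v$ lies in at most $\omega$ clusters of $\mathcal Q_i$. By (4), each scale and each $i$ contribute at most $288\,\eta\omega^2\Lambda u_e$ to $|g(e)|$.

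All these losses are polylogarithmic in $P$, and we take $\lambda$ to be an integer bounding them. $\square$

### 4.3 Ranks and shares

We first place the filters on edges. Let $H=(V,E)$ be undirected, with capacities $u$ and distinct nodes $s,t$. Weights $\gamma\ge0$ *cover* $H$ if
$$\gamma(\operatorname{supp}g)\ge\operatorname{val}g\quad\text{for every $s$–$t$ flow $g$ with }|g|\le u.$$
An *edge rule of overhead $\beta$* consists of numbers $y_e(p)\ge0$, for simple $s$–$t$ paths $p$ and edges $e\in p$, such that
$$\sum_{e\in p}y_e(p)\ge1\quad\forall p,\qquad\qquad\sum_{p\ni e}y_e(p)f_p\le\beta\gamma_e\quad\forall e.$$
The second inequality must hold for every weighting $f\ge0$ of these paths with load at most $u$.

**Proposition 1.** *Let $m$ be sufficiently large, and let $H$ have at most $m$ nodes and at most $m$ edges. Suppose that $1\le u\le2m$, that $\gamma\le2m^2$, and that $\gamma$ covers $H$. Then there is an edge rule of overhead $\beta=\exp(O(\sqrt{\log m\log\log m}))$.*

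*Proof.* Take $P=m^5$ and the corresponding $\lambda$ of Lemma 3. Let $M=2^{\lceil\sqrt{\log m\log\log m}\,\rceil}$, and let $r$ be the least integer with $M^{r+1}\ge2m^2$. Put
$$\Gamma=2(2\lambda)^{2r},\qquad\varepsilon=\frac1{2m\Gamma}.$$
Since $r=O(\sqrt{\log m/\log\log m})$, each of $M$, $\lambda^r$ and $\Gamma$ is $\exp(O(\sqrt{\log m\log\log m}))$.

*Step 1: the graphs $K_i$.* For an edge $e$ of $H$ with $u_e\ge M^i$, its *$i$-copy* has the same ends, capacity $u_e$, and length $(\gamma_e+\varepsilon)/M^i$. Let $K_0$ consist of the 0-copies.

For $i<r$, apply Lemma 3 to $K_i$, obtaining $K_i'$ and lists $I_i(v)$. Call an edge of $K_i'$ *light* if its capacity is less than $M^{i+1}$. Form $K_{i+1}$ from $K_i'$ by deleting the light edges and adding all $(i+1)$-copies.

Write $u_i$ and $\ell_i$ for the capacities and lengths of $K_i$, so that $u_i\ge M^i$. By Lemma 3(a), $K_i$ has at most $\lambda^im$ nodes, total capacity at most $2m^2(2\lambda)^i$, and lengths in $[\varepsilon/(\lambda M)^i,P]$. Since $M^r<2m^2$, every $K_i$ is $P$-bounded for large $m$.

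*Step 2: the terminals stay far apart.* We show that
$$\operatorname{dist}_{K_i}(s,t)\ge1/\Gamma\qquad(0\le i\le r).\tag{7}$$

Let $g$ be a flow of $K_i$ with $|g|\le\eta u_i$, where $\eta\ge1$. Suppose that its divergence vanishes outside $V$ and takes values in $M^i\mathbb Z$. We claim that $H$ has a flow $g^*$ with the same divergence and
$$|g^*|\le2\eta(4\lambda)^iu,\qquad\gamma(\operatorname{supp}g^*)\le\lambda^i\,\ell_i\cdot|g|.\tag{8}$$

Round the bounds $\eta u_i$ up to multiples of $M^i$, which at most doubles them. By the integrality of minimum-cost flows, we may replace $g$ by a flow of no greater cost whose values are multiples of $M^i$ and which satisfies $|g|\le2\eta u_i$.

Write $g=g_1+g_2$, where $g_1$ is the part on the $i$-copies, viewed as a flow of $H$. Each copy in use carries at least $M^i$ units, so $\gamma(\operatorname{supp}g_1)\le\ell_i\cdot|g_1|$. This proves (8) for $i=0$.

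For $i\ge1$, the divergence of $g_2$ also vanishes outside $V$ and takes values in $M^i\mathbb Z$. Lemma 3(c) maps $g_2$ to a flow of $K_{i-1}$ bounded by $2\lambda\eta u_{i-1}$, of cost at most $\lambda\,\ell_i\cdot|g_2|$. Apply the induction hypothesis to that flow and add $g_1$. Since $2+(4\lambda)^i\le2(4\lambda)^i$, we obtain (8).

Now send $M^i$ units along a shortest $s$–$t$ path of $K_i$, if there is one, and apply (8) with $\eta=1$. The flow $g^*/(2(4\lambda)^i)$ is feasible in $H$. Because $\gamma$ covers $H$,
$$\frac{M^i}{2(4\lambda)^i}\le\lambda^iM^i\operatorname{dist}_{K_i}(s,t).$$
This proves (7). The covering hypothesis is not used again.

*Step 3: ranks.* Fix a simple $s$–$t$ path $p$. Initially $W_0=p$, and all edges of $p$ are *alive*. At round $i$, $W_i$ is an $s$–$t$ walk of $K_i$. It traverses the $i$-copy of each alive edge exactly once, and it traverses no other $i$-copy.

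For $i<r$, call a node $v\in V$ *blocked* if some light edge $e'\in I_i(v)$ has $w_{e'}(W_i)\ge1$. Round $i$ proceeds as follows.

1. If $i=r$, or if $s$ or $t$ is blocked, give rank $i$ to all alive edges and stop.
2. Otherwise, give rank $i$ to each alive edge $e$ that has a blocked end or has $u_e<M^{i+1}$. These edges are no longer alive.
3. Cut $W_i$ at the edges that are still alive. Replace each of them by its $(i+1)$-copy, and replace each remaining piece of the walk by its image under Lemma 3(b). The result is $W_{i+1}$.

These replacements never increase length. Every piece therefore has length at most $\ell_0(p)\le P$, and Lemma 3(b) applies to it.

The ends of each piece are unblocked. If its image contained a light edge $e'$, then $e'$ would lie in the list of one end and satisfy $w_{e'}(W_i)\ge1$, so that end would be blocked. Hence $W_{i+1}$ is a walk of $K_{i+1}$.

Write $\rho_p(e)$ for the rank of $e$. By induction,
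$$\ell_i(W_i)\le\sum_{e\in p}(\gamma_e+\varepsilon)M^{-\min\{i,\rho_p(e)\}}.$$
Apply (7) at the last round and use $m\varepsilon=1/(2\Gamma)$. This gives $\sum_{e\in p}\gamma_eM^{-\rho_p(e)}\ge1/(2\Gamma)$. The shares
$$y_e(p)=2\Gamma\,\gamma_e\,M^{-\rho_p(e)}\tag{9}$$
thus sum to at least 1. They are defined without reference to any routing.

*Step 4: loads.* Let $f$ have load at most $u$. In what follows, sums involving $W_i(p)$ range over the paths that reach round $i$.

We claim that the walks $W_i(p)$, with weights $f_p$, have load at most $\lambda^iu_i$. This holds for $i=0$. If it holds for $i<r$, then Lemma 3(a) gives, for every edge $e'$ of $K_i'$,
$$\sum_pf_p\,w_{e'}(W_i(p))\le\lambda^i\,u_i\cdot w_{e'}\le\lambda^{i+1}u'_{e'}.\tag{10}$$
Each traversal of $e'$ by $W_{i+1}(p)$ comes from a different piece of $W_i(p)$, and that piece has $w_{e'}$-weight at least 1. So (10) bounds the load on $e'$. The load on a copy of $e$ is at most $u_e$. This proves the claim.

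A list has at most $\lambda$ edges. By (10), the paths for which a given node is blocked at round $i$ have total weight at most $\lambda^{i+2}M^{i+1}$.

Suppose that $\rho_p(e)=i<r$. Then either $u_e<M^{i+1}$, or one of four nodes is blocked, namely $s$, $t$ or an end of $e$. Hence
$$\sum_{p\ni e:\ \rho_p(e)=i}f_p\le5\lambda^{r+1}M^{i+1}.$$
The same bound holds for $i=r$, because $\sum_pf_p\le u(E)\le M^{r+1}$. Together with (9), this yields
$$\sum_{p\ni e}y_e(p)f_p\le10\,\Gamma\,(r+1)\,\lambda^{r+1}M\,\gamma_e,$$
which is the required bound. $\square$

### 4.4 Proof of the main theorem

We first remove the bounds on the data.

**Proposition 2.** *Proposition 1 holds for arbitrary positive capacities $u$ and nonnegative weights $\gamma$, with overhead $\beta'=O(\beta\log m)$.*

*Proof.* For $k\in\{2^j:j\in\mathbb Z\}$, let class $k$ consist of the paths whose smallest capacity lies in $[k,2k)$. At most $m$ values of $k$ need to be considered.

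Let $H_k$ consist of the edges with $u_e\ge k$, with capacities $\min\{u_e,2mk\}$. Set $\gamma_e^k=0$ if $\gamma_e<k/(2m)$, and $\gamma_e^k=\min\{2\gamma_e,2m^2k\}$ otherwise.

We check that $\gamma^k$ covers $H_k$. Let $S$ be the support of a feasible flow $g$ of $H_k$ of positive value. It contains an $s$–$t$ path that can carry $k$ units, so $\gamma(S)\ge\max\{k,\operatorname{val}g\}$. The weights set to zero sum to at most $k/2\le\gamma(S)/2$. Therefore $\gamma^k(S)\ge\min\{\gamma(S),2m^2k\}\ge\operatorname{val}g$.

Divide the data of $H_k$ by $k$, apply Proposition 1, and use the resulting rule for class $k$. If $f$ has load at most $u$, its restriction to class $k$ has total weight at most $2mk$, so it is feasible in $H_k$. The total amount assigned to $e$ is thus at most $\beta\sum_k\gamma_e^k$.

The terms with $k>2m\gamma_e$ vanish. Those with $k<\gamma_e/m^2$ sum to at most $4\gamma_e$. The remaining $O(\log m)$ terms are each at most $2\gamma_e$. $\square$

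*Proof of Theorem 1.* Let $H$ be the undirected graph underlying $\mathcal G$. Give each edge $nn'$ its bandwidth as capacity, and the weight $\gamma_{nn'}=c_n+c_{n'}$. Add a node $s$, with an edge $ss^a$ of capacity $F^a$ and weight 0 for each attack. Let $m$ be the larger of $N^2$ and a suitable absolute constant.

A feasible $s$–$t$ flow $g$ of $H$ decomposes into paths that define a routing $f\in\mathcal U$ of total volume $\operatorname{val}g$. Each node of $\mathcal N(f)$ is an end of an edge of $\operatorname{supp}g$ not incident to $s$. By (1), $\gamma$ covers $H$. Conversely, each $f\in\mathcal U$ has load at most $2u$ in $H$, once its routes are extended to start at $s$.

Take the rule of Proposition 2. Split the share of each edge with $\gamma_e>0$ between its ends, in proportion to their capacities:
$$y_{n,p}=\sum_{e\in p:\ e\ni n,\ \gamma_e>0}\frac{c_n}{\gamma_e}\,y_e(p).$$
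Edges of weight zero have share zero by (9), so these shares sum to at least 1. Scale them down to obtain (2). For $f\in\mathcal U$, each edge at $n$ contributes at most $(c_n/\gamma_e)\cdot2\beta'\gamma_e$ to the left side of (3). The overhead is therefore at most $2\Delta\beta'$.

It remains to describe the algorithm. Given any $c$, it builds all the graphs $K_i$ for all classes and tests (7) by shortest-path computations. If every test succeeds, Steps 3 and 4 are valid. The stored graphs, lists and weights then describe the rule, and Step 3 evaluates it on any route in polynomial time.

If a test fails, Step 2 constructs a feasible flow $g$ of some $H_k$ with $\gamma^k(\operatorname{supp}g)<\operatorname{val}g$. By the proof of Proposition 2, $\gamma(\operatorname{supp}g)<\max\{k,\operatorname{val}g\}$. So either $g$, or a flow of $k$ units along one path of its support, violates the covering condition in $H$. Its path decomposition is a routing that violates (1). $\square$

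### 4.5 Computing the placement

The algorithm of Theorem 1 can take the place of the adversarial sub-problem in a cutting-plane method.

**Corollary 1.** *Let $\mathcal G$ be symmetric, with a single target and maximum degree $\Delta$. Suppose that Problem RVNFD is feasible, with optimal value $Z^*$. In polynomial time one can compute a fractional placement $\bar x$ that respects the resource limits and costs at most $Z^*$, together with a fixed rule whose overhead for $\bar x$ is at most the bound $\alpha$ of Theorem 1.*

*Proof.* For a node set $S\ni t$, let $\nu(S)$ be the maximum attack flow within $S$. Constraints (1) are equivalent to $c(S)\ge\nu(S)$ for all such $S$, and a violating routing $f$ gives the violated set $\mathcal N(f)$.

For an integer $Z$, run the ellipsoid method (Grötschel et al., 1988) on the linear relaxation of Problem RVNFD with cost at most $Z$. At each point, check the explicit constraints and then call the algorithm of Theorem 1. Stop as soon as it returns a rule.

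Until then, the answers are those of a valid separation oracle. For $Z\ge Z^*$ the polyhedron is nonempty, so the run ends with a rule. Binary search finds a value $Z$ for which the run succeeds while the run for $Z-1$ fails. Then $Z\le Z^*$. $\square$

The integer placement $\lceil\alpha\bar x\rceil$ stops every routing under this rule. Its cost and resource use may exceed $Z^*$ and the resource limits by the factor $\alpha$, plus one VNF of each type at each node.

## 5 Conclusion

In symmetric networks of bounded degree with a single target, the aggregated filtering constraints can be implemented without observing the routing as a whole. Each filter needs only the route of the packet it handles, and the worst-case price in capacity is $\exp((\log N)^{1/2+o(1)})$. Each of the three hypotheses is needed for a subpolynomial bound.

Several questions remain. The exponents in Theorems 1 and 2(i) differ by a factor $\sqrt{\log\log N}$. Our lower bound is built from random bipartite graphs, and we do not know whether planar networks admit polylogarithmic overhead. It would also be useful to remove the additive rounding loss that follows Corollary 1.
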